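# A speed limit for finding flat minima: optimal rates for arbitrary stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast gradient descent can approach a flat minimum when only its stepsizes may be chosen. Caporali, Altschuler and Hanin showed that their critically damped Polyak (CDP) stepsizes reduce the sharpness gap at a rate $k^{-\gamma}$, for some $\gamma<1$, under a Polyak–Łojasiewicz condition. We show that the optimal worst-case rate is $k^{-2}$. The lower bound holds on one explicit analytic loss in the plane and for every sequence of real stepsizes, even one chosen with full knowledge of the loss. On this loss CDP attains the best possible tradeoff between loss and sharpness, and one damping value attains the optimal leading constant. A modified Polyak rule achieves $k^{-2}$ on general locally quadratic losses. We also find the optimal rates for quartic minima of sharpness ($k^{-4/5}$), for convex sharpness ($k^{-1/2}$), and for stationary points of sharpness ($k^{-1/3}$).

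## 1. Introduction

An overparameterized loss $\mathcal L\ge0$ typically vanishes on a manifold $\mathcal M$. The point of $\mathcal M$ selected by gradient descent (GD),
$$\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal L(\theta_k),\tag{1}$$
depends on the stepsizes. Caporali, Altschuler and Hanin [CAH26] use this freedom to seek minima with small sharpness $\lambda_1$, the top eigenvalue of the Hessian. Their *critically damped Polyak* (CDP) rule is
$$\eta_k=4e^{-\kappa\mathcal L(\theta_k)}\frac{\mathcal L(\theta_k)}{\|\nabla\mathcal L(\theta_k)\|^2}.\tag{2}$$
Write $\theta_k=p_k+n_k$, where $p_k$ is the nearest point of $\mathcal M$, and put $f=\log\lambda_1$ on $\mathcal M$. For large $\kappa$, they prove that the loss decays like $1/k$ while $p_k$ approximately follows GD on $f$ with stepsize $\|n_k\|^2$.

The resulting sharpness rates are slow. Under a Polyak–Łojasiewicz (PL) inequality their proof gives $k^{-\gamma}$ with $\gamma<1$, and at a quartic minimum the rate can be $(\log k)^{-2}$ [CAH26, Section A.3]. Since GD converges linearly on PL functions, one might expect better stepsizes to flatten exponentially fast. In the worst case they cannot.

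Let $f_\star$ be the least value of $f$ in the basin under study. We measure the error at $\theta=p+n$ by
$$\mathcal E(\theta)=f(p)-f_\star+\|n\|^4.$$
Near $\mathcal M$, the last term is comparable to the square of the loss.

**Theorem 1.1 (Informal).** *Suppose that $\mathcal L$ is locally quadratic near $\mathcal M$ and that $f$ satisfies a PL inequality. From a suitable start near $\mathcal M$, and with suitable amplitudes $a_k>0$, the stepsizes*
$$\eta_k=\frac{2\mathcal L(\theta_k)}{\|\nabla\mathcal L(\theta_k)\|^2}+\frac{a_{k+1}}{\|\nabla\mathcal L(\theta_k)\|}\tag{3}$$
*give $\mathcal E(\theta_k)=O(k^{-2})$. Conversely, there is such a loss on $\mathbb R^2$, and an open set of initializations, for which every sequence of real stepsizes gives $\mathcal E(\theta_k)=\Omega(k^{-2})$.*

The first term of (3) brings the iterate close to $\mathcal M$, and the second carries it a distance $a_{k+1}$ past $\mathcal M$. We call (3) the *overshoot rule*. Its guarantees match our lower bounds in each of the following regimes.

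| Landscape of $f$ | Quantity | Optimal rate |
|---|---|---|
| PL with constant $\mu$ | $\mathcal E(\theta_k)$ | $\mu^{-3}k^{-2}$ |
| Minimum of even order $\ell$ | $\mathcal E(\theta_k)$ | $k^{-\ell/(2\ell-3)}$ |
| Convex | $\mathcal E(\theta_k)$ | $k^{-1/2}$ |
| General | smallest gradient norm of $f$ | $k^{-1/3}$ |

We comment on four aspects of these results.

- *A cubic law.* One step of ordinary GD on $f$ gains about $\|\nabla f\|^2$. In the worst case, one step of GD on $\mathcal L$ gains only about $\|\nabla f\|^3$. All four rates come from this law.
- *No restriction on the stepsizes.* The lower bounds allow adaptive, random, negative and arbitrarily long steps. They therefore cover all damping schedules, all normalized GD schedules, and all hybrids of these with GD.
- *Optimality of critical oscillation.* The key inequality is tight exactly when $n_{k+1}=-n_k$ at the right amplitude. This is the motion that the factor $4$ in (2) is designed to produce.
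- *Scope.* These are worst-case bounds, and particular losses can be easier. Our hard losses have a reflection symmetry across $\mathcal M$. The bounds do not cover methods that change the search direction, such as momentum or sharpness-aware minimization.

### 1.1. An example

Consider
$$\mathcal L(p,n)=\frac{n^2}{D+\sqrt{D^2+n^4}},\qquad D=\operatorname{sech}p+n^2\arctan(\sinh p).$$
Here $\mathcal M=\{n=0\}$ and $\lambda_1(p)=\cosh p$, so the flattest minimum is the origin. From $p_0=1$ and any $n_0$, every trajectory of (1) satisfies
$$\max\{p_k,0\}+\tfrac18n_k^4\ge\frac3{k+3}.$$
If such a trajectory converges to the origin with loss $O(1/k)$, then $\log\lambda_1(p_k)\ge(8-o(1))k^{-2}$. CDP with $\kappa=1/4$ attains the constant $8$ from an open set of starts near the origin, where the same lower bound applies.

**Outline.** Section 2 discusses related work. Section 3 states the results and Section 4 explains their mechanism. Appendix A treats the hard losses, and Appendix B analyzes the overshoot rule.

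## 2. Prior work

*Flattening by oscillation.* Arora, Li and Panigrahi [ALP22] showed that a slightly perturbed normalized GD tracks the gradient flow of $\log\lambda_1$ over finite rescaled time intervals. Damian, Nichani and Lee [DNL23] analyzed the related self-stabilization of constant-step GD. Josz [Jos26] proved convergence of normalized GD with diminishing steps to flat minima, given a suitable Lyapunov function. The closest work is [CAH26], from which we take the setting and the alignment argument in Lemma B.2. Its drift formula has error $O(\|n\|^3)$ per step. We reduce this to $O(\|n\|^4)$ per pair of steps, and show that no stepsizes can avoid the cost of the quartic term.

*Rates near flat minima.* MacDonald and Vidal [MV26] study constant stepsizes for least squares. At the critical stepsize they obtain convergence to a flat minimum at rate $k^{-1/2}$ in distance. Slightly above it they obtain linear convergence to a two-cycle about a flat minimum. They assume that the top eigendirections through the flat minima are invariant under GD, and note that attraction to flat minima can fail otherwise. Our hard losses violate this assumption.

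*Complexity.* Ahn, Jadbabaie and Sra [AJS24] find $\epsilon$-stationary points of the Hessian trace on $\mathcal M$, for general losses, with $O(\epsilon^{-6})$ randomly perturbed gradient steps. Zhang et al. [ZLT+25] give upper bounds for zeroth-order methods. Both works use a different sharpness measure and different search directions. The power of stepsizes for reducing a convex loss is surveyed in [AP26], with recent lower bounds in [MC26, JH26]. Those results do not concern which minimizer is selected. We know of no earlier lower bound on the rate of sharpness reduction that holds for all stepsizes.

*Techniques.* Potentials that are nearly constant along gradient flow lines are standard in this area [LWA22, ALP22, Jos26]. The cancellation of odd terms over two steps is familiar from the theory of period doubling [Kuz04].

## 3. Main results

We use the class of losses from [CAH26, Definition 3.1].

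**Definition 3.1.** A loss $\mathcal L\in C^5(\mathbb R^d)$ with minimum $0$ is *locally quadratic* if $\mathcal M=\mathcal L^{-1}(0)$ is a smooth submanifold of codimension $m\ge1$ and, at every $p\in\mathcal M$, the Hessian restricted to $N_p\mathcal M$ has positive eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ with $\lambda_1>\lambda_2$. We set $\lambda_2=0$ when $m=1$.

Throughout, $\nabla f$ denotes the Riemannian gradient of $f=\log\lambda_1$ on $\mathcal M$.

### 3.1. The speed limit

Let $f:\mathbb R\to\mathbb R$ be smooth, with
$$f(0)=f'(0)=0,\qquad |f'|\le1,\qquad 0\le f''\le1.\tag{4}$$
Define a loss on $\mathbb R^2$ by
$$\mathcal L_f(p,n)=\frac{n^2}{D+\sqrt{D^2+n^4}},\qquad D=e^{-f(p)}+n^2\int_0^pe^{-f(x)}\,dx.\tag{5}$$
The denominator is positive everywhere, so $\mathcal L_f$ is the square of a smooth residual. It is analytic if $f$ is. Since $\mathcal L_f=\frac12e^{f(p)}n^2+O(n^4)$, it is locally quadratic, with $\mathcal M=\{n=0\}$ and $\log\lambda_1=f$.

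**Theorem 3.2 (Speed limit).** *Run (1) on $\mathcal L_f$ with arbitrary $\eta_k\in\mathbb R$, from any $(p_0,n_0)$ with $0<p_0\le1$. Let*
$$w_0=p_0,\qquad w_{k+1}=w_k-\tfrac14f'(w_k)^2.$$
*Then for every $k$,*
$$\max\{p_k,0\}+\tfrac18n_k^4\ge w_k\qquad\text{and}\qquad\mathcal E(\theta_k)\ge f(w_k).$$

By convexity, $f(w_{k+1})\ge f(w_k)-\frac14f'(w_k)^3$. This is the cubic law. The next theorem shows that the constant $\frac14$ is sharp, and identifies the price of reducing the loss quickly.

**Theorem 3.3 (Exact tradeoff).** *Let $f(p)=\mu\log\cosh p$ with $0<\mu\le1$, and let $\mathcal L=\mathcal L_f$.*

1. *Every trajectory of (1) with $0<p_0\le1$ that converges to the origin has $\sum_k\mathcal L(\theta_k)=\infty$. If also $A=\limsup_k k\mathcal L(\theta_k)$ is finite, then*
$$f(p_k)\ge k^{-4\mu A-o(1)}\qquad\text{and}\qquad\liminf_k k^2f(p_k)\ge8\mu^{-3}.$$
2. *For every $\kappa>0$ there is $\bar p\in(0,1]$ such that CDP, started with $0<p_0\le\bar p$ and $0<n_0^2\le f'(\bar p)$, satisfies*
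$$k\mathcal L(\theta_k)\to A=\frac1{4\kappa}\qquad\text{and}\qquad f(p_k)=k^{-\min\{4\mu A,\,2\}+o(1)}.$$
*If $\kappa=\mu/4$, then $k^2f(p_k)\to8\mu^{-3}$.*

In particular, improving the loss rate of [CAH26] to $o(1/k)$ forfeits every polynomial rate for sharpness on this loss.

Locally, the obstruction is generic among reflection-symmetric planar losses.

**Proposition 3.4.** *Let $\mathcal L(p,n)$ be smooth, even in $n$, and locally quadratic with $\mathcal M=\{n=0\}$. Suppose that $f'(0)=0$ and $\partial_p\partial_n^4\mathcal L(0,0)<0$. There is a neighborhood of the origin such that every trajectory of (1) that stays in it and has $p_0>0$ satisfies $|p_k|+n_k^4=\Omega(1/k)$.*

The opposite sign is covered by replacing $p$ with $-p$. A polynomial example is $\frac12n^2\big(1+(p-n^2)^2\big)$.

### 3.2. Matching rates

Upper bounds require quantitative regularity. A *basin* is a connected component $\mathcal K$ of a sublevel set $\{p\in\mathcal M:f(p)\le\text{const}\}$ on which $f$ is not constant. Put $f_\star=\inf_{\mathcal K}f$ and $F_0=\sup_{\mathcal K}f-f_\star$.

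**Definition 3.5.** Let $\Lambda\ge9$ and $U=\{\theta:\operatorname{dist}(\theta,\mathcal K)<1/\Lambda\}$. The basin $\mathcal K$ is *$\Lambda$-regular* if:

- the nearest-point projection $\pi$ onto $\mathcal M$ is defined on $U$, and $\pi(p+n)=p$ whenever $p\in U\cap\mathcal M$, $n\in N_p\mathcal M$ and $\|n\|<1/\Lambda$;
- on $U$, the derivatives of $\mathcal L$ of orders $1$ to $5$, and those of $\pi$ of orders $1$ to $4$, have norm at most $\Lambda$;
- on $U\cap\mathcal M$, we have $\lambda_m\ge1/\Lambda$ and $\lambda_1-\lambda_2\ge1/\Lambda$.

A start $\theta_0=p_0+n_0$ is *$(\delta,\rho)$-admissible* if $\mathcal K$ contains all points of $\mathcal M$ within distance $1/\Lambda$ of $p_0$, if $0<\|n_0\|\le\rho$, and if the component of $n_0$ along the top eigenvector has length at least $\delta\|n_0\|$.

Every compact basin of a locally quadratic loss is $\Lambda$-regular for some $\Lambda$. The conditions on $n_0$ are those of [CAH26]. Note that $F_0\le2\log\Lambda$.

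**Theorem 3.6 (Overshoot rule).** *Given $\Lambda$ and $\delta\in(0,1]$, there are $\rho,c,C>0$ with the following property. Let $\mathcal K$ be $\Lambda$-regular and let $\theta_0$ be $(\delta,\rho)$-admissible. Suppose that*
$$\|\nabla f\|\ge\varphi(f-f_\star)\quad\text{on }\mathcal K,$$
*where $\varphi:[0,F_0]\to[0,\infty)$ vanishes exactly at $0$, and $\varphi^2$ is nondecreasing and $\Lambda$-Lipschitz. Define*
$$F_{j+1}=F_j-\tfrac c2\varphi(F_j)^3.$$
*After a warm-up of $k_0\le C\big(1+\big|\log\|n_0\|\big|+|\log\varphi(F_0)|\big)$ steps of the form (3), use (3) with $a_k^2=c\,\varphi(F_j)$, where $j=\lfloor(k-k_0)/2\rfloor$. Then for all $k\ge k_0$,*
$$\mathcal E(\theta_k)\le2F_j\qquad\text{and}\qquad\mathcal L(\theta_k)\le C\varphi(F_j).$$

The method uses loss values, gradients, and the parameters $\Lambda,\delta,\varphi,F_0$. That the iterates stay near $\mathcal K$ is part of the proof. A short final phase makes the loss arbitrarily small (Remark B.4).

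**Corollary 3.7 (Optimal rates).** *Fix $\delta$ and a sufficiently large $\Lambda$. Over $\Lambda$-regular basins and admissible starts, and apart from the warm-up, the optimal worst-case error after $k$ steps of (1) is:*

1. *$\Theta(\mu^{-3}k^{-2})$ if $\|\nabla f\|^2\ge\mu(f-f_\star)$, where $\mu\le1/3$ and $k\ge\mu^{-2}$;*
2. *$\Theta(k^{-\ell/(2\ell-3)})$ if $\|\nabla f\|\ge\nu(f-f_\star)^{1-1/\ell}$, for a fixed even $\ell\ge2$ and a fixed small $\nu>0$;*
3. *$\Theta(k^{-1/2})$ if any two points of $\mathcal K$ are joined in $\mathcal K$ by a geodesic of length at most $R$ along which $f$ is convex, for a fixed $R\ge4$.*

For general landscapes, call $\theta=p+n$ *$\epsilon$-stationary* if
$$\|\nabla f(p)\|\le\epsilon,\qquad\|n\|^4\le\epsilon,\qquad\lambda_1(p)\le2\lambda_1(p_0).$$
The last condition excludes climbing to a much sharper critical point.

**Theorem 3.8 (Stationary points).** *Let $0<\epsilon\le1/2$.*

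1. *In a $\Lambda$-regular basin, from an admissible start, rule (3) reaches an $\epsilon$-stationary iterate within $C\big(\big|\log\|n_0\|\big|+\epsilon^{-3}\big)$ steps, where $C=C(\Lambda,\delta)$.*
2. *There is a smooth planar loss for which $\mathcal K=\mathcal M=\{n=0\}$ is $\Lambda$-regular, with $\Lambda$ an absolute constant, and every trajectory of (1) with $p_0=0$ needs $\Omega(\epsilon^{-3})$ steps to reach such an iterate.*

## 4. Proof outline

A stepsize can only select a point on the line through $\theta$ spanned by the gradient. The lower bound therefore depends only on the field of these lines. For $n\ne0$, put $J=D/n^2$. Then $\mathcal L_f=e^{-\operatorname{arsinh}J}$, and
$$\partial_nJ=-\frac{2e^{-f}}{n^3},\qquad\partial_pJ=e^{-f}\Big(1-\frac{f'}{n^2}\Big),\qquad\frac{\partial_p\mathcal L_f}{\partial_n\mathcal L_f}=\frac n2\big(f'(p)-n^2\big).\tag{6}$$
Hence every step $(p,n)\mapsto(p^+,n^+)$ obeys
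$$p^+=p-\tau\big(f'(p)-n^2\big),\qquad\tau=\tfrac12n(n-n^+).\tag{7}$$
This also holds when $n=0$, since the iterate then does not move.

Thus $p$ takes a gradient step on $f$ with stepsize $\tau$, plus an unwanted displacement $\tau n^2$. Expanding both sides verifies the identity
$$\tau n^2+\tfrac18\big((n^+)^4-n^4\big)=\tau^2+\tfrac18\big(n^2-(n^+)^2\big)^2.\tag{8}$$
Up to a telescoping term, the unwanted displacement is therefore at least $\tau^2$, whatever the stepsize. Consequently
$$\big(p^++\tfrac18(n^+)^4\big)-\big(p+\tfrac18n^4\big)\ \ge\ \tau^2-\tau f'(p)\ \ge\ -\tfrac14f'(p)^2.\tag{9}$$
When $f'(p)>0$, equality holds throughout exactly if $n^+=-n$ and $n^2=f'(p)/2$. The full proof adjusts the potential $p+n^4/8$ to control excursions into $p<0$.

For the upper bound, we hold the oscillation at a prescribed amplitude $a$. One step moves $p$ by $-a^2\nabla f+O(a^3)$. The cubic term changes sign when the iterate crosses $\mathcal M$, so two steps move $p$ by $-2a^2\nabla f+O(a^4)$. Taking $a^2$ to be a small multiple of $\|\nabla f\|$ then lowers $f$ by a multiple of $\|\nabla f\|^3$.

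## Appendix A. Dynamics on the hard losses

### A.1. Proof of Theorem 3.2

Let $g=\max\{-f',0\}$. This function is bounded, Lipschitz and nonincreasing. For $w\in\mathbb R$, let $P_w$ solve
$$P_w'(x)=-\tfrac12x\big(x^2+g(P_w(x))\big),\qquad P_w(0)=w.$$
Solutions are unique and global, so the curves $p=P_w(n)$ partition the plane and are ordered by $w$. Define $W(p,n)$ to be the value of $w$ with $p=P_w(n)$. We need three properties.

**(a)** Each $P_w$ is even and decreasing in $|x|$, so $p\le W(p,n)$. The function $\Gamma_w(x)=P_w(x)+x^4/8$ is concave, because its derivative $-\frac12xg(P_w(x))$ is odd and is nonincreasing on $x\ge0$.

**(b)** For $\Delta\ge0$ we have $P_w-P_{w-\Delta}\ge\Delta$. Indeed, this difference is even and equals $\Delta$ at $0$. For $x\ge0$ its derivative is $\frac12x\big(g(P_{w-\Delta})-g(P_w)\big)\ge0$.

**(c)** If $|n|\le2$, then $W(p,n)\le\max\{p,0\}+n^4/8$. To see this, integrate the equation from $0$ to $|n|$, using $g(P_w(x))\le g(p)\le\max\{-p,0\}$. This gives $W\le p+n^4/8+\frac14n^2\max\{-p,0\}$.

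**Lemma A.1.** *If $w=W(p,n)>0$, then every step satisfies*
$$W(p^+,n^+)\ge w-\min\big\{\tfrac14f'(w)^2,\ |\tau|f'(w)\big\}.$$

*Proof.* Write $f'(p)=u-g(p)$ with $u=\max\{f'(p),0\}$. Since $p\le w$, we have $0\le u\le f'(w)$. By concavity,
$$\tau g(p)=\Gamma_w'(n)(n^+-n)\ge\Gamma_w(n^+)-\Gamma_w(n).$$
Insert this into the first inequality of (9), and use $p+n^4/8=\Gamma_w(n)$. The result is
$$p^+\ge P_w(n^+)+\tau^2-\tau u\ge P_w(n^+)-\Delta,$$
where $\Delta$ is the minimum in the statement. By (b), $p^+\ge P_{w-\Delta}(n^+)$. ∎

By (4), the map $w\mapsto w-f'(w)^2/4$ fixes $0$ and has derivative at least $1/2$. Hence $0<w_k\le1$. Since $W(\theta_0)\ge w_0$, Lemma A.1 and induction give
$$W_k:=W(\theta_k)\ge w_k.$$
If $|n_k|\le2$, the first claim of the theorem follows from (c). Otherwise $n_k^4/8>2>w_k$.

Finally, $f$ is nonnegative and $1$-Lipschitz, and it is nondecreasing on $[0,\infty)$. Therefore
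$$f(w_k)\le f(\max\{p_k,0\})+\tfrac18n_k^4\le\mathcal E(\theta_k).\qquad∎$$

### A.2. Proof of Theorem 3.3

*Part 1.* Since $f'(w)\le\mu w$ for $w>0$, Lemma A.1 gives
$$W_{k+1}\ge(1-\mu|\tau_k|)W_k,\qquad|\tau_k|\le\max\{n_k^2,n_{k+1}^2\}.\tag{10}$$
As $\theta_k\to0$, we have $n_k^2=(2+o(1))\mathcal L(\theta_k)$ and $0<W_k\to0$. If the losses were summable, (10) would keep $W_k$ bounded away from zero. This proves the first claim.

Now suppose that $A<\infty$. The recursion for $w_k$ gives $w_k\to0$ and $w_{k+1}^{-1}-w_k^{-1}\to\mu^2/4$. Hence
$$W_k\ge w_k\sim\frac4{\mu^2k}.$$
Since $n_k^4=O(k^{-2})$, property (c) yields $p_k\ge(1-o(1))W_k$. Moreover $|\tau_k|\le(2A+o(1))/k$, so (10) gives $W_k\ge k^{-2\mu A-o(1)}$. Both bounds now follow from $f(p_k)\sim\mu p_k^2/2$.

*Part 2.* By (6), $\mathcal L/\partial_n\mathcal L=\frac n2e^f\sqrt{D^2+n^4}$. Near the origin, the CDP step therefore satisfies
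$$n-n^+=2n\,\frac{e^{-\kappa\mathcal L}\,e^f\sqrt{D^2+n^4}}{1+\frac14n^2(f'-n^2)^2}=2n\Big(1-\tfrac\kappa2n^2+O(|p|n^2+n^4)\Big).$$
It follows that
$$(n^+)^{-2}=n^{-2}+2\kappa+O(|p|+n^2),\qquad\tau=n^2\big(1+O(n^2)\big).\tag{11}$$

Consider the region $0<p\le\bar p$, $0<n^2\le f'(\bar p)$. Choose $\bar p$ so small that, on this region, the first error term in (11) has absolute value at most $\kappa$, that $0<\tau<1$, and that $f'(p)\ge\mu p/2$. Then $0<|n^+|<|n|$. Since $x\mapsto x-\tau f'(x)$ is increasing, (7) gives
$$0<p^+\le\bar p-\tau\big(f'(\bar p)-n^2\big)\le\bar p.$$
So the region is invariant, and $\tau_k\asymp n_k^2\asymp1/k$.

The bound $p_{k+1}\le(1-\mu\tau_k/2)p_k+\tau_kn_k^2$ now implies $p_k\to0$. Returning to (11), we get $\tau_k\sim n_k^2\sim1/(2\kappa k)$, and so $k\mathcal L(\theta_k)\to1/(4\kappa)$.

Put $\alpha=\mu/(2\kappa)$ and $x_k=kp_k$. By (7),
$$x_{k+1}=x_k+\frac1k\Big[(1-\alpha+o(1))x_k+\frac1{4\kappa^2}+o(1)\Big].$$
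We conclude as in Chung's lemma [Chu54].

If $\alpha>1$, comparison with constants slightly above and below $x_\star=1/(4\kappa^2(\alpha-1))$ gives $x_k\to x_\star$. For $\kappa=\mu/4$ this limit is $4/\mu^2$, so $k^2f(p_k)\to8/\mu^3$.

If $\alpha\le1$, a large multiple of $k^{1-\alpha+\epsilon}$ is eventually a supersolution, for every $\epsilon>0$. Hence $f(p_k)\le k^{-2\alpha+o(1)}$. Since $2\alpha=4\mu A$, Part 1 gives the matching lower bound. ∎

### A.3. Proof of Proposition 3.4

For a function $\psi$, write
$$\mathcal B_\psi=\psi(n^+)-\psi(n)-\psi'(n)(n^+-n).$$
Identity (8) shows that $\mathcal B_\psi\ge\tau^2$ when $\psi(n)=n^4/8$.

Near the origin, $\mathcal L$ is $n^2$ times a positive smooth function that is even in $n$. So $\partial_p\mathcal L/\partial_n\mathcal L=\frac n2\omega(p,n)$, with $\omega$ smooth and even in $n$. Every step satisfies $p^+=p-\tau\omega(p,n)$. Taylor expansion gives
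$$\omega(0,n)=-bn^2+O(n^4),\qquad b=-\frac{\partial_p\partial_n^4\mathcal L(0,0)}{12\lambda_1(0)}>0.$$

Let $\psi$ solve $\psi'(n)=-\frac n2\omega(-\psi(n),n)$ with $\psi(0)=0$. The equation gives successively $\psi=O(n^2)$, then $\psi=O(n^4)$, and then $\psi=bn^4/8+O(n^6)$. As $\psi$ is smooth, $\psi-bn^4/16$ is convex near $0$. Thus $\mathcal B_\psi\ge b\tau^2/2$ there.

For $W=p+\psi(n)$, in a small box about the origin, we obtain
$$W^+-W=\mathcal B_\psi-\tau\big(\omega(p,n)-\omega(-\psi(n),n)\big)\ge\tfrac b2\tau^2-C|\tau||W|\ge-C'W^2.$$
Shrink the box so that $C'|W|\le1/2$ on it. Since $W_0\ge p_0>0$, induction gives $W_k>0$ and $W_{k+1}^{-1}\le W_k^{-1}+2C'$. Hence $W_k=\Omega(1/k)$. ∎

### A.4. Proof of Theorem 3.8, part 2

The iterates must now be forced to travel a distance of order $1/\epsilon$. Over such a distance the integral in (5) becomes large, which destroys uniform regularity. We therefore give the obstruction a periodic sign.

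*Construction.* Let $f(p)=2\tanh(\epsilon p)$. Fix the following smooth functions, independent of $\epsilon$:

- $b$ has period $360$ and mean zero, with $|b|\le1$ and $b=1$ on $[0,120]$;
- $\chi$ is even and takes values in $[0,1]$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$;
- $\psi$ is even, equals $n^4/8$ on $[-2,2]$, and has $6\le\psi''\le7$ elsewhere.

Set
$$u=f'(p)+(1-b(p))n^2,\qquad\sigma(p,n)=-\psi'(n)+\tfrac12n\chi(n)u.$$
Since $|\sigma|\le C|n|$, the equation $dn/dp=-\sigma(p,n)$ has a smooth global flow. Let $Y(p,n)$ be the value at $p=0$ of the solution through $(p,n)$, and put $\mathcal L=Y^2/2$. Then $\partial_nY>0$ and $\partial_pY=\sigma\,\partial_nY$, and $Y$ vanishes exactly on $\{n=0\}$. Every GD step therefore satisfies
$$p^+=p-\sigma(p,n)(n-n^+).$$

*Regularity.* Let $B(p)=\int_0^pb\,e^{-f}$. The primitive of $b$ is bounded, and $e^{-f}$ is monotone with values in $[e^{-2},e^2]$. Integration by parts gives $|B|\le B_0$ for an absolute constant $B_0$.

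For $0<|n|\le1$ we have $\sigma=\frac n2(f'-bn^2)$. Hence $J=e^{-f}n^{-2}+B$ is constant along solutions in this region. On $|n|=1$ we have $J\le e^2+B_0$. Choose $n_*>0$ with $e^{-2}n_*^{-2}>e^2+2B_0$. A solution through a point with $0<|n|\le n_*$ then never reaches $|n|=1$. Evaluating $J$ at $p=0$ gives $J=Y^{-2}$, so
$$\mathcal L=\frac{n^2}{2\big(e^{-f(p)}+B(p)n^2\big)}\qquad\text{for }|n|\le n_*.$$
The denominator is at least $e^{-2}$. Thus $\log\lambda_1=f$, and $\mathcal M$ is $\Lambda$-regular for an absolute $\Lambda$.

*One step.* Let $W=p+\psi(n)$. Then
$$W^+-W=\mathcal B_\psi-\tau\chi(n)u.$$
If $|n|\ge2$, this is nonnegative by convexity. If $n=0$, the iterate does not move. For $0<|n|<2$, put $\Delta=n-n^+$, so that
$$\mathcal B_\psi=\Delta^2\int_0^1(1-x)\,\psi''(n-x\Delta)\,dx.$$
We have $|n-x\Delta|\ge|n|/2$ for all $x\in[0,1/6]$ if $\Delta/n\le3$, and for all $x\in[1/2,1]$ otherwise. On the relevant interval, $\psi''(n-x\Delta)\ge\frac38n^2$, and the weight $1-x$ has integral at least $1/8$. Thus $\mathcal B_\psi\ge\frac3{64}n^2\Delta^2=\frac3{16}\tau^2$, and
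$$W^+-W\ge-\tfrac43u^2.$$
Since $|u|\le9$ for $|n|<2$, no step lowers $W$ by more than $108$.

*Counting steps.* For $j\in\mathbb Z$, let $I_j=[360j+2,\,360j+120]$. If $W\in I_j$ and $|n|<2$, then $p\in[W-2,W]$, so $b(p)=1$ and $|u|\le2\epsilon$. Hence a step that starts with $W\in I_j$ lowers $W$ by at most $6\epsilon^2$.

Suppose that $W$ passes from above $I_j$ to below it. After its last value above $I_j$, its next value exceeds $360j+12$. So at least $\epsilon^{-2}$ steps start in $I_j$.

Initially $W\ge0$. At an $\epsilon$-stationary point, $f'(p)\le\epsilon$ forces $|f(p)|\ge\sqrt2$. The condition $f(p)\le\log2$ then forces $f(p)\le-\sqrt2$, and hence $p\le-1/(2\epsilon)$. So $W\le1-1/(2\epsilon)$ there. For small $\epsilon$, the trajectory must cross $\Omega(1/\epsilon)$ of the disjoint intervals $I_j$, which takes $\Omega(\epsilon^{-3})$ steps. ∎

## Appendix B. General Morse–Bott dynamics with overshoot steps

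Constants in this appendix depend only on $\Lambda$, $\delta$, and a bound $Z$ that is fixed in terms of them in Lemma B.2. All steps start from base points within distance $1/(2\Lambda)$ of $\mathcal K$.

### B.1. Tubular expansions

At $p\in\mathcal M$, write $H=\nabla^2\mathcal L(p)$, $T=D^2(\nabla\mathcal L)(p)$ and $\lambda=\lambda_1(p)$. Let $V$ be the projector onto the top eigenspace, and let $\Pi_T=D\pi(p)$ and $\Pi_N=I-\Pi_T$ be the tangent and normal projectors. By regularity and the spectral gap, these objects are bounded and change by $O(\|p-p'\|)$ between nearby points.

For a unit top eigenvector $v$, the perturbation formula for a simple eigenvalue gives
$$\Pi_TT[v,v]=\lambda\nabla f(p).$$
The function $f\circ\pi$ has bounded second derivatives. Hence, for small $\xi\in\mathbb R^d$,
$$f(\pi(p+\xi))\le f(p)+\langle\nabla f(p),\xi\rangle+C\|\xi\|^2.\tag{12}$$
For small $y\in N_p\mathcal M$, expanding $\pi$ about $p+y$ gives
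$$\pi(p+y+\xi)=p+\Pi_T\xi+O\big(\|\xi\|(\|y\|+\|\xi\|)\big).\tag{13}$$

Consider a step from $\theta=p+n$ with bounded stepsize $\eta$. We have
$$\theta^+=p+(I-\eta H)n-\tfrac\eta2T[n,n]+O(\|n\|^3),$$
and $(I-\eta H)n$ is normal. The map $\Psi(\theta,\eta)=\pi(\theta-\eta\nabla\mathcal L(\theta))$ has bounded derivatives up to order $4$. Equation (13) identifies its Taylor terms of orders $1$ and $2$ in $n$. Therefore
$$p^+=p-\tfrac\eta2\Pi_TT[n,n]+Q(p,\eta)[n,n,n]+O(\|n\|^4),\tag{14}$$
where $Q=\frac16D_\theta^3\Psi$ is bounded and uniformly locally Lipschitz in $(p,\eta)$.

### B.2. One overshoot step

If $Vn\ne0$, let $v=Vn/\|Vn\|$. Given an amplitude $a>0$, define $z\in N_p\mathcal M$ by
$$n=av+a^2z.$$
After a step of (3) with target amplitude $a^+=ra$, define $v^+$ and $z^+$ in the same way from $n^+$ and $a^+$.

**Lemma B.1.** *There are constants $\gamma,q\in(0,1)$ and $Z_0$, depending only on $\Lambda$, and a bounded, uniformly locally Lipschitz field $z_*(p)$, with the following property. Let $Z\ge Z_0$, let $\|z\|\le Z$, and let $a$ be sufficiently small.*

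1. *If $|r-1|\le\gamma$, then*
$$\|z^+\|\le Z,\qquad p^+=p+O(a^2),\qquad v^+=-v+O(a^2),\qquad f(p^+)\le f(p)+O(a^4).$$
2. *If $|r-1|\le\Lambda a^2$, then also*
$$\|z^+-z_*(p^+)\|\le q\|z-z_*(p)\|+C_0a,\tag{15}$$
$$p^+=p-a^2\nabla f(p)+a^3S(p,v,z)+O(a^4).\tag{16}$$
*Here $S$ is uniformly locally Lipschitz, and $S(p,-v,z)=-S(p,v,z)$.*

*Proof.* Put $\zeta=\langle z,v\rangle$ and $t=\langle T[v,v],v\rangle/\lambda$. Taylor expansion gives
$$\begin{aligned}
\nabla\mathcal L&=a\lambda v+a^2\big(Hz+\tfrac12T[v,v]\big)+O(a^3),\\
\|\nabla\mathcal L\|&=a\lambda\big(1+a(\zeta+t/2)+O(a^2)\big),\\
2\mathcal L&=a^2\lambda\big(1+a(2\zeta+t/3)+O(a^2)\big).
\end{aligned}$$
So the stepsize (3) satisfies
$$\lambda\eta=1+r-a\omega+O(a^2),\qquad\omega=r\zeta+\big(\tfrac23+\tfrac r2\big)t.\tag{17}$$
Consequently
$$\theta^+=p-a^+v+a^2\Big[z+\omega v-\frac{1+r}\lambda\big(Hz+\tfrac12T[v,v]\big)\Big]+O(a^3).$$

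By (13), $p^+-p$ is $a^2$ times the tangential part of the bracket, up to $O(a^3)$. In particular $p^+=p+O(a^2)$. The unit top eigenvectors at $p^+$ are then $\pm v+O(a^2)$, and the one on the side of $n^+$ is $v^+=-v+O(a^2)$. The normal part of the bracket gives
$$z^+=r^{-2}(M_rz+e_r)+O(a),\tag{18}$$
where
$$M_r=\Big(I-\frac{1+r}\lambda H\Big)(\Pi_N-V),\qquad e_r=\big(\tfrac23+\tfrac r2\big)tv-\frac{1+r}{2\lambda}\Pi_NT[v,v].$$
The component of $z$ along $v$ has dropped out because $\zeta+r\zeta-(1+r)\zeta=0$. The vector $e_r$ is even in $v$, so it depends only on $p$ and $r$.

For $2\le i\le m$ we have $\Lambda^{-2}\le\lambda_i/\lambda\le1-\Lambda^{-2}$. Hence $\|M_r\|\le1-2\Lambda^{-2}+|r-1|$. Choose $\gamma\le1/2$ and $q<1$ so that $r^{-2}\|M_r\|\le q$ whenever $|r-1|\le\gamma$. Then choose $Z_0$ so that $r^{-2}\|e_r\|+1\le(1-q)Z_0$ for all such $r$. For small $a$, (18) gives $\|z^+\|\le Z$.

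Equations (14) and (17) give $p^+-p=-\frac{1+r}2a^2\nabla f+O(a^3)$. By (12),
$$f(p^+)-f(p)\le-\tfrac12a^2\|\nabla f\|^2+Ca^3\|\nabla f\|+Ca^4\le O(a^4).$$
This proves Part 1.

For Part 2, let $z_*=(I-M_1)^{-1}e_1$. When $r=1+O(a^2)$, equation (18) reads
$$z^+-z_*(p)=M_1\big(z-z_*(p)\big)+O(a).$$
Since $z_*(p^+)=z_*(p)+O(a^2)$, this implies (15). Finally, substituting (17) into (14) gives (16) with
$$S=\tfrac12\big(\zeta+\tfrac76t\big)\nabla f-\frac2\lambda\Pi_TT[v,z]+Q(p,2/\lambda)[v,v,v].$$
This is a polynomial in $(v,z)$ that is odd in $v$. Its coefficients are bounded and uniformly locally Lipschitz in $p$. ∎

Put $K=2C_0/(1-q)$. Call an iterate *settled at amplitude $a$* if
$$\|z\|\le Z\qquad\text{and}\qquad\|z-z_*(p)\|\le Ka.$$
For small $a$, a step with $|r-1|\le\Lambda a^2$ maps a settled iterate to a settled iterate. Indeed, the right side of (15) is then at most $\frac{1+q}2Ka\le Ka^+$.

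### B.3. Warm-up

**Lemma B.2.** *There are $Z\ge Z_0$ and $\rho>0$ with the following property. Let $\theta_0$ be $(\delta,\rho)$-admissible, put $s_0=\|n_0\|$, and let $0<\bar a\le\rho$. Then $O(\log(1/s_0)+\log(1/\bar a))$ steps of (3) produce an iterate that is settled at amplitude $\bar a$. Its base point $p$ lies in $\mathcal K$, and $\lambda_1(p)\le2\lambda_1(p_0)$.*

*Proof.* There are three stages.

*Alignment.* This stage follows [CAH26, Section 4]. Take $a^+=2\mathcal L/\|\nabla\mathcal L\|$, so that (3) is undamped CDP. Put
$$s=\|n\|,\qquad\beta=\frac{2\langle n,Hn\rangle}{\|Hn\|^2}\in\Big[\frac2\lambda,\frac2{\lambda_m}\Big].$$
Then $\eta=\beta+O(s)$. By (14), $p^+=p+O(s^2)$ and $n^+=(I-\beta H)n+O(s^2)$. Expanding the square shows that $\|(I-\beta H)n\|=s$. Also $\beta\lambda-1\ge1$, and for $2\le i\le m$,
$$(\beta\lambda-1)-|1-\beta\lambda_i|=\min\{\beta(\lambda-\lambda_i),\ \beta(\lambda+\lambda_i)-2\}\ge\frac\beta\Lambda\ge\Lambda^{-2}(\beta\lambda-1).$$
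Let $\vartheta=\|(I-V)n\|/\|Vn\|$. Initially $\vartheta\le1/\delta$. As long as this holds,
$$\vartheta^+\le(1-\Lambda^{-2})\vartheta+O(s),\qquad s^+=s+O(s^2).$$

Run $k_1=\lceil\Lambda^2\log(1/\mathcal L(\theta_0))\rceil$ steps. Since $\mathcal L(\theta_0)\asymp s_0^2$, the product $k_1s_0$ is small when $\rho$ is small. Induction therefore keeps $s\in[s_0/2,2s_0]$ and $\vartheta\le1/\delta$, and at the end $\vartheta=O(s_0)$.

At this iterate, set $a=2\mathcal L/\|\nabla\mathcal L\|=\|Vn\|+O(s_0^2)$. Then $n=av+O(a^2)$, with a constant depending only on $\Lambda$ and $\delta$. Fix $Z\ge Z_0$ larger than this constant, and shrink $\rho$ so that Lemma B.1 applies from now on.

*Changing the amplitude.* Move the amplitude monotonically to $\bar a$, using the ratio $1+\gamma$ or $1-\gamma$ at every step except possibly the last. Lemma B.1 preserves $\|z\|\le Z$. Summing a geometric series shows that $p$ moves by $O(s_0^2+\bar a^2)$.

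*Settling.* Hold the amplitude at $\bar a$. By (15), after $N$ steps we have $\|z-z_*(p)\|\le Cq^N+K\bar a/2$. So $N=O(\log(1/\bar a))$ steps suffice.

Over all three stages, $p$ moves by
$$O\big(s_0^2\log(1/s_0)+\bar a^2\log(1/\bar a)\big).$$
For small $\rho$, this keeps every base point within $1/\Lambda$ of $p_0$, hence in $\mathcal K$. It also changes $\lambda_1$ by a factor of at most $2$. ∎

### B.4. Two-step descent

**Lemma B.3.** *Let $p+n$, with $p\in\mathcal K$, be settled at a sufficiently small amplitude $a$, and put $h=a^2$. Take two steps with target amplitudes $a$ and $a'$, where $|a'/a-1|\le\Lambda h$. The resulting iterate is settled at amplitude $a'$. The displacement $\xi=p^{++}-p$ satisfies*
$$f(\pi(p+x\xi))\le f(p)+x\big(-h\|\nabla f(p)\|^2+C_1h^3\big)\qquad\text{for all }x\in[0,1].\tag{19}$$

*Proof.* Both steps preserve settledness. In particular $z^+=z+O(a)$. Together with $p^+=p+O(a^2)$ and $v^+=-v+O(a^2)$, this gives
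$$S(p^+,v^+,z^+)=-S(p,v,z)+O(a),\qquad\nabla f(p^+)=\nabla f(p)+O(a^2).$$
Adding the two instances of (16) yields $\xi=-2h\nabla f(p)+O(h^2)$. For small $h$, Young's inequality then gives
$$\langle\nabla f,\xi\rangle+C\|\xi\|^2\le-\tfrac32h\|\nabla f\|^2+C'h^2\|\nabla f\|+C'h^4\le-h\|\nabla f\|^2+C_1h^3.$$
Now apply (12) to $x\xi$, using $x^2\le x$. ∎

### B.5. Conclusion of the proofs

*Proof of Theorem 3.6.* Put $h_j=c\,\varphi(F_j)$. Since $\varphi(F_0)^2\le\Lambda F_0\le2\Lambda\log\Lambda$, we can choose $c=c(\Lambda,\delta)$ so small that
$$h_0\le\rho^2,\qquad\Lambda h_0\le1,\qquad C_1c^2\le\tfrac12,$$
and that Lemma B.3 applies for all $h\le h_0$. Then $F_j>F_{j+1}\ge(1-\Lambda h_j/2)F_j>0$. The Lipschitz bound on $\varphi^2$ gives
$$0\le h_j^2-h_{j+1}^2\le c^2\Lambda(F_j-F_{j+1})=\tfrac\Lambda2h_j^3.$$
So the amplitude ratio $r=(h_{j+1}/h_j)^{1/2}$ satisfies $1\ge r\ge r^4\ge1-\Lambda h_j/2$, as Lemma B.3 requires.

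Apply Lemma B.2 with $\bar a=\sqrt{h_0}$. We claim that iterate $k_0+2j$ is settled at amplitude $\sqrt{h_j}$, and that its base point satisfies
$$p\in\mathcal K\qquad\text{and}\qquad G:=f(p)-f_\star\le F_j.$$
This holds for $j=0$. Suppose that it holds for $j$. The function $G\mapsto G-h_j\varphi(G)^2$ is nondecreasing, so
$$G-h_j\|\nabla f(p)\|^2+C_1h_j^3\le F_j-(1-C_1c^2)\,h_j\,\varphi(F_j)^2\le F_{j+1}.$$
By (19) with $x=1$, we get $f(p^{++})-f_\star\le F_{j+1}$.

The right side of (19) is affine in $x$, and at both endpoints it is at most $f_\star+F_0=\sup_{\mathcal K}f$. The path $x\mapsto\pi(p+x\xi)$ therefore stays in the sublevel set that defines $\mathcal K$. Since $\mathcal K$ is a connected component of that set, $p^{++}\in\mathcal K$. This proves the claim.

At iterate $k_0+2j+1$, Lemma B.1 shows that $f$ is at most $f(p)+O(h_j^2)$. At both iterates $\|n\|^2=O(h_j)$. Hence
$$\mathcal L=O(h_j)\qquad\text{and}\qquad\mathcal E\le F_j+O(h_j^2).$$
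Since $h_j^2\le c^2\Lambda F_j$, decreasing $c$ gives $\mathcal E\le2F_j$. ∎

**Remark B.4 (Landing on $\mathcal M$).** From iterate $k_0+2j$, one may instead continue with $r=1-\gamma$ at every step. By Lemma B.1, the iterates then converge linearly to a point of $\mathcal M$, and $f$ increases by $O(h_j^2)$ in total. For small $c$, the limit still satisfies $f-f_\star\le2F_j$.

*Proof of Theorem 3.8, part 1.* Warm up to the amplitude $\sqrt{c\epsilon}$ and hold it fixed. As long as $\|\nabla f(p)\|>\epsilon$, inequality (19) shows that a pair of steps lowers $f$ by at least $c\epsilon^3/2$. The same path argument keeps $p$ in $\mathcal K$. This can happen at most $2F_0/(c\epsilon^3)$ times. At the start of the first pair with $\|\nabla f(p)\|\le\epsilon$, we have $\lambda_1(p)\le2\lambda_1(p_0)$ and $\|n\|^4\le2c^2\epsilon^2\le\epsilon$. ∎

*Proof of Corollary 3.7.* For the upper bounds, take $\varphi(x)=\nu x^\alpha$ with $\nu\le1$ and $\frac12\le\alpha\le1$. On $[0,F_0]$, the Lipschitz constant of $\varphi^2$ is at most $2\max\{1,F_0\}\le\Lambda$. With $\beta=3\alpha-1$, the recursion gives
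$$F_{j+1}^{-\beta}\ge F_j^{-\beta}+\tfrac12\beta c\nu^3,\qquad\text{so}\qquad F_j=O\big((\nu^3j)^{-1/\beta}\big).$$
The three cases correspond to $(\nu,\alpha)=(\sqrt\mu,\frac12)$, $(\nu,1-\frac1\ell)$ and $(\frac1R,1)$. In the third case we use that convexity implies $f-f_\star\le R\|\nabla f\|$.

For the lower bounds, apply Theorem 3.2 with $p_0=1$ and $\mathcal K=[-2,2]\times\{0\}$. First let $f=b\log\cosh p$ with $0<b\le1$. The loss (5) is jointly smooth in $(b,p,n)\in[0,1]\times\mathbb R^2$, so $\Lambda$ can be chosen independently of $b$. From $w_{k+1}\ge w_k-b^2w_k^2/4$ we get $w_{k+1}^{-1}\le w_k^{-1}+b^2/3$. Also $\log\cosh w\ge w^2/3$ on $[0,1]$. Therefore
$$w_k\ge\frac3{3+b^2k},\qquad\mathcal E(\theta_k)\ge\frac{3b}{(3+b^2k)^2}.$$

On $\mathcal K$ we have $f'^2\ge\frac12b\tanh^2(2)\,f\ge bf/3$. So $b=3\mu$ gives an instance for case 1, with $\mathcal E(\theta_k)\ge\mu^{-3}k^{-2}/16$ when $k\ge\mu^{-2}$. The choice $b=k^{-1/2}$ gives an instance for case 3, with $\mathcal E(\theta_k)\ge\frac3{16}k^{-1/2}$.

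For case 2, define $f$ by $f(0)=0$ and $f'(p)=\tanh^{\ell-1}(p)/(\ell-1)$. This satisfies (4). On $\mathcal K$ we have $f\asymp|p|^\ell$ and $|f'|\asymp|p|^{\ell-1}$, so the required inequality holds for small $\nu$. The recursion gives $w_{k+1}^{3-2\ell}-w_k^{3-2\ell}\asymp1$. Hence $f(w_k)\asymp k^{-\ell/(2\ell-3)}$. ∎
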